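\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Approximating WMMSE: A Short Proof\\ with ReLU Networks and Relative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) are widely used as fast substitutes for iterative power control algorithms. A basic guarantee for this practice is due to Sun {\it et al.} (2017): $T$ iterations of the WMMSE algorithm can be reproduced within error $\epsilon$ by a network whose size is polynomial in $T$ and in the number of users, and linear in $\log(1/\epsilon)$. Their proof builds separate networks for multiplication and division from binary expansions, and then follows the absolute error of each variable through the algorithm.

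In this work, we give a short, self-contained proof. One two-variable recursion computes $xy/z$ with an error proportional to $x$. Since a WMMSE iteration can be written as five stages of positive sums of such terms, one inequality for relative errors covers the whole algorithm. The same argument strengthens the theorem: it needs no binary units, and it removes the logarithmic factor from the $T^2$ term of both size bounds.
\end{abstract}

\section{Introduction}
Power control in an interference network has to be repeated whenever the channels change. The WMMSE algorithm \cite{shi} is a standard method for this task, but its iterations can be too slow for real-time use. The authors of \cite{sun} proposed to replace it by a DNN. Their main theoretical result \cite[Theorem 2]{sun} states that, for $K$ users, the powers produced by $T$ iterations can be approximated within $\epsilon$ by a network with
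\begin{equation}\label{eq:old}
O\Big(T^2\log M+T\log\frac1\epsilon\Big)\ \text{layers},\qquad
O\Big(T^2K^2\log M+TK^2\log\frac1\epsilon\Big)\ \text{units}.
\end{equation}
Here $M$ bounds the system parameters, and the units are ReLUs and binary (threshold) units. The proof uses four lemmas: a multiplication network in the style of \cite{liang}, a long-division network, and a perturbation bound for each of the two operations. Most of the effort then goes into estimating, variable by variable, the factor by which one iteration amplifies absolute errors.

A number of works study the emulation of arithmetic by networks in general. The work in \cite{yarotsky} approximates $x^2$ by iterating a tent map and obtains products by polarization; see also \cite[Lemma 7.3]{petersen}. The authors of \cite{safran} emulate programs made of additions and multiplications. Division is treated in \cite{telgarsky} through power series, with a size bound cubic in $\log(1/\epsilon)$, which is too large for \eqref{eq:old}. Recently, the authors of \cite{kratsios} developed a general theory for compiling real circuits into networks. We are not aware of a shorter proof of \eqref{eq:old} in the literature than the original one.

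Like \cite{sun}, we replace each operation of the algorithm by a small network. We change both the small network and the way errors are measured, and each change builds on a known idea. The first is Yarotsky's construction \cite{yarotsky}, in which we let the width of the tent be an input, so that the same network also divides. A variable-scale form of that construction for $x^2/A$ appears in \cite{recurrence}, and a related homogeneous folding underlies the polyhedral approximation of the second-order cone \cite{bental}. The second is the classical fact that computations without subtraction are stable in relative error \cite{demmel}. Its counterpart in power control is the analysis of fixed-point iterations in logarithmic coordinates; see, e.g., \cite{feyz}.

\smallskip
\noindent{\bf Contributions.}
First, we prove \cite[Theorem 2]{sun} with one lemma and one induction, using no outside result. Binary expansions, the separate division network and the variable-by-variable error estimates all disappear. Second, the resulting network has only ReLUs, and $T^2\log M$ in \eqref{eq:old} improves to $T^2+T\log M$. Third, we deduce that \eqref{eq:old} holds without the assumption, made in \cite{sun}, that all the iterates stay away from the origin.

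\smallskip
\noindent{\bf Notation.}
Let $\relu(t)=\max\{0,t\}$. A {\it ReLU network} alternates affine maps with layers of ReLUs, and its {\it width} is the largest number of units in a layer. A single layer can pass on a value, take an absolute value, or take the minimum with a constant, since
\[
t=\relu(t)-\relu(-t),\quad |t|=\relu(t)+\relu(-t),\quad \min\{c,t\}=c-\relu(c-t).
\]
We say that $\tilde x$ approximates $x\ge0$ with {\it relative error} $\eta$ if $|\tilde x-x|\le\eta x$; the case $x=0$ is allowed. Logarithms are to base $2$.

\section{Preliminaries}
\subsection{System Model}
There are $K$ single-antenna links. The channel from transmitter $j$ to receiver $k$ is $h_{kj}$. Link $k$ has noise power $\sigma_k^2>0$, weight $\alpha_k>0$ and transmit power $p_k$. The goal of power control is to solve
\[
\max_{p\in[0,P_{\max}]^K}\ \sum_{k=1}^K\alpha_k\log\bigg(1+\frac{|h_{kk}|^2p_k}{\sigma_k^2+\sum_{j\ne k}|h_{kj}|^2p_j}\bigg).
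\]
Only the channel magnitudes matter, so we take $h\in\mathbb R^{K^2}$, as in \cite{sun}. The numbers $\sigma_k$, $\alpha_k$ and $P_{\max}$ are fixed when the network is built.

\subsection{The WMMSE Algorithm}
WMMSE works with the amplitudes $v_k=\sqrt{p_k}$. One iteration maps $v$ to $v^+$ by
\begin{equation}\label{eq:wmmse}
\begin{gathered}
u_k=\frac{|h_{kk}|v_k}{\sigma_k^2+\sum_j|h_{kj}|^2v_j^2},\qquad
w_k=\frac1{1-u_k|h_{kk}|v_k},\\
v_k^+=\min\bigg\{\sqrt{P_{\max}},\ \frac{\alpha_kw_ku_k|h_{kk}|}{\sum_j\alpha_jw_ju_j^2|h_{jk}|^2}\bigg\}.
\end{gathered}
\end{equation}
The last fraction is nonnegative, so the minimum is its projection onto $[0,\sqrt{P_{\max}}]$. We write $v^t$ for the $t$th iterate started from $v^0\in[0,\sqrt{P_{\max}}]^K$. After $T$ iterations the algorithm returns the powers $(v_k^T)^2$.

\section{The Proposed Approach}
\subsection{One Network for Multiplication and Division}
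A small example shows why we avoid absolute errors.

\noindent{\bf Example.} Let $K=2$, let $P_{\max}$ and all channels and weights equal $1$, and let $\sigma_1=\sigma_2=\sigma$. For $v_2=1$ and $v_1\to0$, the update \eqref{eq:wmmse} gives $v_1^+\sim\sigma^2v_1$. An absolute error in $v_1$ is thus multiplied by a factor that depends on the system, while a relative error is essentially unchanged. \hfill$\blacksquare$

To work with relative errors we need a network that remains accurate when one factor is very small or zero. The following lemma provides it. The proofs of all statements in this section are in the Appendix.

\begin{lemma}\label{lem:gate}
Let $B\ge1$ and $0<\delta\le1$. There is a ReLU network $\mu$ of width at most $8$, with $n=\lceil\log(2B/\delta)\rceil$ layers, such that
\[
\Big|\mu(x,y,z)-\frac{xy}{z}\Big|\le\delta x\qquad\text{whenever } z>0\text{ and }0\le x,y\le Bz.
\]
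\end{lemma}

\subsection{Approximation Rate of WMMSE via ReLU Networks}
The analysis has three steps: {\bf S1)} write an iteration as positive sums of terms $xy/z$; {\bf S2)} bound the exact values by powers of $M$; {\bf S3)} replace every term by $\mu$ and apply a single error inequality repeatedly.

Fix positive numbers $H_{\min}$, $H_{\max}$ and $V_{\min}$. Let $\sigma:=\min_k\sigma_k$, let $\kappa$ be the largest of the ratios $\alpha_j/\alpha_k$ and $\sigma_j/\sigma_k$, and put
\[
M:=\max\Big\{2,\ \kappa,\ K,\ P_{\max},\ H_{\max},\ \frac1\sigma,\ \frac1{H_{\min}},\ \frac1{V_{\min}}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $0<\epsilon\le1$. Call a pair $(h,v^0)$ with $v^0\in[0,\sqrt{P_{\max}}]^K$ admissible if
\[
H_{\min}\le|h_{jk}|\le H_{\max}\ \text{ for all } j,k,\qquad \sum_{k=1}^Kv_k^t\ge V_{\min}\ \text{ for } 0\le t<T.
\]
There is a ReLU network $NET$, with output in $\mathbb R_+^K$, that has
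\[
O\Big(T^2+T\log\frac M\epsilon\Big)\ \text{layers}\qquad\text{and}\qquad
O\Big(T^2K^2+TK^2\log\frac M\epsilon\Big)\ \text{units},
\]
and satisfies
\[
\max_k\big|(v_k^T)^2-NET(h,v^0)_k\big|\le\epsilon
\]
for every admissible pair. The implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:fixed}
For a fixed initialization, such as $(v_k^0)^2=P_{\max}$, the same conclusion holds for a network whose only input is $h$.
\end{corollary}

\begin{corollary}\label{cor:free}
If the condition $\sum_kv_k^t\ge V_{\min}$ is imposed only at $t=0$, the conclusion of Theorem~\ref{thm:main} holds with the size bounds \eqref{eq:old}.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed} contain \cite[Theorem 2 and Corollary 1]{sun}. The number $P_{\min}$ in the bounds there is our $V_{\min}$, as its use in that proof shows. Those bounds display a single noise level and no weights; the weights enter the amplification factor in that proof and are absorbed by the $O$ notation. Under this convention $\kappa$ is a constant. Unequal noise levels bounded by a constant are covered too, since then $\kappa=O(1+1/\sigma)$. Finally, our guarantee is uniform in $v^0$, so it applies to a random initialization.
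\end{remark}

\begin{remark}
Lemma~\ref{lem:gate} takes the place of both arithmetic networks of \cite{sun}. The two perturbation lemmas and the computation of the amplification factor $G$ are replaced by inequality \eqref{eq:term} below, in which errors are amplified by the number $7$. The system parameters affect only the error newly made at each stage, and this is why $\log M$ no longer multiplies $T^2$.
\end{remark}

\section{Perspectives and Future Work}
The proof uses two properties of scalar WMMSE: it can be written without subtraction, and its sums and denominators lie between fixed powers of $M$. It should therefore adapt to other multiplicative power updates. Like the original theorem, it establishes that a network exists and says nothing about training. We leave two questions open.
\begin{enumerate}
\item Can the $T^2$ term be reduced, for instance by using the monotonicity of the sum rate along the iterations?
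\item Is there an equally short argument for multi-antenna WMMSE, where matrix inversion brings subtraction back?
\end{enumerate}

\appendices
\section{Proofs}

\noindent{\bf Proof of Lemma~\ref{lem:gate}.}
Define
\[
f_0=\frac{x+y}2,\qquad g_0=\frac{|x-y|}2,\qquad f_{i+1}=|2f_i-Bz|,\qquad g_{i+1}=|2g_i-Bz|,
\]
and let $\mu(x,y,z):=B\sum_{i=0}^{n-1}4^{-i}(f_i-g_i)$. This is a ReLU network with $n$ layers: each layer spends two units on each of $f_i$, $g_i$, $z$ and the running sum.

Expanding the squares gives $f_i^2-g_i^2=Bz(f_i-g_i)+\frac14(f_{i+1}^2-g_{i+1}^2)$. Since $f_0^2-g_0^2=xy$, applying this $n$ times and dividing by $z$ yields
\[
\frac{xy}{z}-\mu(x,y,z)=\frac{(f_n+g_n)(f_n-g_n)}{4^nz}.
\]
The map $t\mapsto|2t-Bz|$ sends $[0,Bz]$ into itself and at most doubles distances. As $f_0,g_0\in[0,Bz]$ and $f_0-g_0=\min\{x,y\}$, we get $0\le f_n+g_n\le2Bz$ and $|f_n-g_n|\le2^nx$. The error is therefore at most $2^{1-n}Bx\le\delta x$. \hfill$\blacksquare$

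\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
One layer computes the magnitudes $|h_{kj}|$, so we may assume $h_{kj}>0$.

\smallskip
\noindent{\bf S1) An iteration without subtraction.} Consider the five stages
\begin{subequations}\label{eq:stages}
\begin{align}
s_{kj}&=v_jh_{kj},\label{eq:a}\\
I_k&=\sigma^{-2}\Big(\sigma_k^2+\sum_{j\ne k}s_{kj}s_{kj}\Big),\qquad
J_k=\sigma^{-2}\Big(\sigma_k^2+\sum_{j}s_{kj}s_{kj}\Big),\label{eq:b}\\
a_{jk}&=s_{jj}h_{jk}/I_j,\qquad b_{jk}=s_{jj}h_{jk}/J_j,\label{eq:c}\\
D_k&=\sum_j(\alpha_j/\alpha_k)\,a_{jk}b_{jk},\label{eq:d}\\
v_k^+&=\min\big\{\sqrt{P_{\max}},\ \sigma^2a_{kk}/D_k\big\}.\label{eq:e}
\end{align}
\end{subequations}
They compute \eqref{eq:wmmse}. Indeed $u_j=s_{jj}/(\sigma^2J_j)$ and $w_j=J_j/I_j$, so that $a_{jk}=\sigma^2w_ju_jh_{jk}$ and $b_{jk}=\sigma^2u_jh_{jk}$. Apart from the final minimum, each quantity in \eqref{eq:stages} has the form
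\begin{equation}\label{eq:form}
S=c_0+\sum_{i\ge1}c_i\,\frac{x_iy_i}{z_i}
\end{equation}
with constants $c_i\ge0$. Here $x_i$ and $y_i$ are the variable factors in the order written, and a missing $y_i$ or $z_i$ equals $1$.

\smallskip
\noindent{\bf S2) Ranges of the exact values.} Fix an admissible pair and any one of the $T$ iterations. From $v_j,h_{kj}\le M$ we read off, line by line,
\begin{equation}\label{eq:upper}
s_{kj}\le M^2,\qquad 1\le I_k\le J_k\le M^8,\qquad b_{jk}\le a_{jk}\le M^3,\qquad D_k\le M^8.
\end{equation}
Some $j$ has $v_j\ge V_{\min}/K\ge M^{-2}$. For this $j$ and every $k$ we have $a_{jk}\ge b_{jk}\ge M^{-12}$, so $D_k\ge M^{-25}$. Put $B:=M^{30}$. Then every instance of \eqref{eq:form} satisfies
\begin{equation}\label{eq:range}
0\le x_i,y_i\le M^3,\qquad z_i\ge M^{-25},\qquad X:=\sum_{i\ge1}c_ix_i\le BS.
\end{equation}
To see the last inequality, note that $X\le M^5$ and $S\ge M^{-25}$ in \eqref{eq:b} and \eqref{eq:d}. In the other stages $S$ is a single term with $y_1\ge1/M$ and $z_1\le M^8$, so $X=Sz_1/y_1\le M^9S$.

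\smallskip
\noindent{\bf S3) The network and its error.} Put $\eta_\ell:=8^\ell\cdot2B\delta$, where $\delta$ is chosen so that $\eta_{5T+1}=\epsilon/M\le\frac12$. Let $\mu$ be given by Lemma~\ref{lem:gate} for these $B$ and $\delta$. The network runs \eqref{eq:stages} $T$ times with every term $xy/z$ replaced by $\mu$. We mark its values with a tilde, and let its $k$th output be $\relu(\mu(\tilde v_k^T,\tilde v_k^T,1))$.

Suppose that $0\le x,y\le M^3$ and $z\ge M^{-25}$, and that $\tilde x,\tilde y,\tilde z$ approximate them with relative error $\eta\le\frac12$. Then $0\le\tilde x,\tilde y\le2M^3\le B\tilde z$, so $\mu(\tilde x,\tilde y,\tilde z)$ is within $\delta\tilde x\le2\delta x$ of $\tilde x\tilde y/\tilde z$. Moreover, $(1+\eta)^2/(1-\eta)$ and $(1-\eta)^2/(1+\eta)$ are both within $7\eta$ of $1$. Hence
\begin{equation}\label{eq:term}
\Big|\mu(\tilde x,\tilde y,\tilde z)-\frac{xy}z\Big|\le7\eta\,\frac{xy}z+2\delta x.
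\end{equation}
If all inputs of a stage have relative error $\eta_\ell\le\frac12$, summing \eqref{eq:term} with the weights $c_i$ and using \eqref{eq:range} gives
\[
|\tilde S-S|\le(7\eta_\ell+2B\delta)S\le\eta_{\ell+1}S.
\]
Taking the minimum with $\sqrt{P_{\max}}$ does not increase a relative error. The inputs $h$ and $v^0$ are exact, so by induction all values computed in the first $\ell\le5T$ stages have relative error $\eta_\ell$. Finally, apply \eqref{eq:term} with $x=y=v_k^T$ and $z=1$. Since $v_k^T$ and $(v_k^T)^2$ lie in $[0,M]$, and the last ReLU cannot increase the distance to a nonnegative number,
\[
\big|NET(h,v^0)_k-(v_k^T)^2\big|\le(7\eta_{5T}+2\delta)M\le\eta_{5T+1}M=\epsilon.
\]

It remains to count. Including the final squaring there are $5T+1$ stages. Each runs at most $2K^2$ copies of $\mu$ in parallel and passes on $O(K^2)$ earlier values, and its sums are absorbed into the next affine map. A stage therefore has width $O(K^2)$ and at most $n+1$ layers, where
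\[
n=\lceil\log(2B/\delta)\rceil=\big\lceil15T+5+61\log M+\log(1/\epsilon)\big\rceil.
\]
This gives $O(Tn)$ layers and $O(TK^2n)$ units, as claimed. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:fixed}.}
Absorb the fixed vector $v^0$ into the biases of the first layer. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:free}.}
The bounds \eqref{eq:upper} do not use the condition on $\sum_kv_k$, and $D_k>0$ whenever $v\ne0$. For such $v$,
\[
\frac{\sigma^2a_{kk}}{D_k}=\frac{\sigma^2h_{kk}^2}{I_kD_k}\,v_k\ge M^{-20}v_k.
\]
Since also $\sqrt{P_{\max}}\ge v_k$, we obtain $v_k^+\ge M^{-20}v_k$. By induction, $\sum_kv_k^t\ge M^{-20t}V_{\min}\ge M^{-20T}$ for $0\le t<T$. Now apply Theorem~\ref{thm:main} with $M^{-20T}$ in place of $V_{\min}$. This replaces $M$ by $M^{20T}$, and the size bounds become \eqref{eq:old}. \hfill$\blacksquare$

\end{document}
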